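\documentclass[preprint,3p,12pt]{elsarticle}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\def\R{\mathbb{R}}
\def\cE{\mathbb{E}}
\def\B{{\mathcal B}}
\def\C{{\mathcal C}}
\def\F{{\mathcal F}}
\def\M{{\mathcal M}}
\def\P{{\mathcal P}}
\def\sX{{\mathsf X}}
\def\sY{{\mathsf Y}}
\def\sS{{\mathsf S}}
\def\sA{{\mathsf A}}
\def\sE{{\mathsf E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{The Observation Channels That Guarantee Near Optimality of Quantized Policies in Weakly Continuous Discounted POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Saldi, Y\"uksel and Linder showed that finitely many actions are nearly optimal in a discounted partially observed Markov decision process (POMDP) with weakly continuous transitions, bounded continuous cost and compact action space, provided that the observation channel is continuous in total variation. We determine how far the condition on the channel can be relaxed. We fix an arbitrary measurable, action-independent channel and require the approximation to hold for every such system in which the channel reads a continuous function of the state. Convergence for all initial distributions holds if and only if, on each compact set, the channel is statistically equivalent to a weakly continuous one. If the finite action sets may depend on the initial distribution, exactly one further class is admitted: the channels whose input and output always have a joint density with respect to the product of their marginals. For every remaining channel we construct a system in which all finite action sets lose at least a fixed amount. Finally, continuity in total variation is necessary for locally uniform convergence, and without it the loss of uniform grids can decay arbitrarily slowly even for Lipschitz systems.
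\end{abstract}

\begin{keyword}
Stochastic control \sep quantization \sep partially observed Markov decision processes \sep comparison of experiments
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

This paper asks which sensors allow the action space of a partially observed Markov decision process (POMDP) to be replaced by a finite set at an arbitrarily small loss in discounted cost. Such a replacement is forced when commands reach the actuator over a digital link. It is also the usual first step in computing or learning a policy for a continuous model.

Saldi, Y\"uksel and Linder \cite{SYL16} justified this step for fully observed models with weakly continuous transitions. They then applied their theorem to the belief-MDP of a POMDP whose observation channel is continuous in total variation \cite[Theorem 5.2]{SYL16}. That condition makes the belief kernel weakly continuous, by a result of Feinberg, Kasyanov and Zgurovsky \cite{FKZ16}, and setwise or weak continuity of the channel does not \cite[Theorem 5.1]{SYL16}. This marks the limit of the method, but leaves open the limit of the approximation result itself. The difference matters, since continuity in total variation excludes a noiseless measurement of one real coordinate, a one-bit comparator, and a link that delivers a real number or drops it.

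We therefore fix a measurable channel $r$, which does not depend on the action, and attach it to an arbitrary \emph{plant}. By this we mean a system with weakly continuous transitions, bounded continuous cost and compact action space, in which $r$ reads a continuous function of the state. We prove that, for the discounted cost, finite-action approximation is possible for every plant
\begin{itemize}
\item[(i)] at all initial distributions, with one sequence of action sets, if and only if $r$ is \emph{essentially weakly continuous} (Theorem~\ref{thm:P});
\item[(ii)] with action sets chosen for the initial distribution, if and only if $r$ is essentially weakly continuous or \emph{essentially dominated} (Theorem~\ref{thm:F});
\item[(iii)] uniformly on compact sets of initial distributions, if and only if $r$ is continuous in total variation (Theorem~\ref{thm:U}).
\end{itemize}
Essential weak continuity means that on each compact set $r$ is statistically equivalent to a weakly continuous channel. Essential domination means that the joint law of input and output is always absolutely continuous with respect to the product of its marginals. Each necessity statement is proved by building a plant with compact state space from the given channel. These plants have state coordinates that the channel does not read. The plant for (iii) also shows that, without continuity in total variation, Lipschitz data give no rate of convergence for uniform grids.

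The main tool is a realization theorem (Theorem~\ref{thm:real}). On a compact input space, a channel is equivalent to a weakly continuous one exactly when the best probability of guessing a finite random variable from its output is lower semicontinuous in the joint law of that variable and the input. In general the equivalent channel cannot be obtained by changing the topology of the output space.

The finite-action results for general POMDPs that we know of go through weak continuity of the belief kernel; see \cite{SYL17,KBY24} and, for recent uses, \cite{Kar26,DPY26}. Further conditions for that continuity were found by Kara, Saldi and Y\"uksel \cite{KSY19}, who allow any action-independent channel but require transitions that are continuous in total variation, and by Feinberg, Kasyanov and Zgurovsky \cite{FKZ22}, whose semi-uniform Feller condition covers both cases. Our positive results do not use continuity of the belief kernel. The lower bound of \cite[Example 4.4]{SLY13} concerns the order of a loss that does tend to zero, in a fully observed model.

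Several ideas are borrowed. Y\"uksel and Linder \cite{YL12} showed, by approximating decision rules with continuous ones, that single-stage optimal costs are upper semicontinuous under weak convergence of channels. Hogeboom-Burr and Y\"uksel \cite{HY23} used related approximations in sequential problems. The sufficiency part of (i) is in the same spirit. Comparing experiments through sublinear functionals is classical \cite{Bla53,LeC86,Tor91}, and the sufficiency part of (iii) is the result of \cite{SYL16}. To our knowledge the realization theorem and the three converses are new.

\emph{Organization:} Section~\ref{sec:model} sets up the model and the classes of channels. Section~\ref{sec:real} proves the realization theorem. Sections~\ref{sec:P}, \ref{sec:F} and \ref{sec:U} prove (i), (ii) and (iii). Section~\ref{sec:app} makes the conditions explicit for three families of sensors, and Section~\ref{sec:disc} discusses the scope of the results.

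\section{Partially Observed Markov Decision Processes}
\label{sec:model}

A Borel space $\sE$ is a Borel subset of a Polish space. We write $\M(\sE)$ for its finite signed measures, with norm $\|\nu\|=|\nu|(\sE)$, and $\P(\sE)$ for its probability measures, with the weak topology. We put $\nu(g)=\int g\,d\nu$.

A \emph{channel} is a stochastic kernel $r$ on a Borel space $\sY$ given a Borel space $\sX$. For $\nu\in\M(\sX)$ let $\nu r=\int r(\,\cdot\,|x)\nu(dx)$, and let $\nu\otimes r$ be the measure $\nu(dx)r(dy|x)$. Product measures are written $\nu\times m$.

\begin{definition}
A \emph{plant} for $r$ consists of a Borel space $\sS$, a compact metric space $\sA$, a weakly continuous stochastic kernel $p$ on $\sS$ given $\sS\times\sA$, a continuous map $h:\sS\to\sX$, a bounded continuous cost $c:\sS\times\sA\to[0,\infty)$, and a discount factor $\beta\in(0,1)$.
\end{definition}

The initial state $s_0$ has law $z\in\P(\sS)$, and for $t\ge0$,
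\[
s_{t+1}\sim p(\,\cdot\,|s_t,a_t),\qquad y_{t+1}\sim r(\,\cdot\,|h(s_{t+1})).
\]
Thus $z$ is the belief at the moment the first action is chosen. The model of \cite[Section 5]{SYL16} is the case where $h$ is the identity. Conversely, each plant is a POMDP in the sense of \cite{SYL16}, with observation kernel $r(\,\cdot\,|h(s))$.

A policy $\pi$ is a sequence of Borel maps $a_t=f_t(\omega,y_1,\dots,y_t)$, where $\omega$ is an independent uniform random seed. It is deterministic if it ignores $\omega$. Define
\[
J(\pi,z)=\cE^\pi_z\sum_{t=0}^{\infty}\beta^tc(s_t,a_t),\qquad
J^T(\pi,z)=\cE^\pi_z\sum_{t=0}^{T-1}\beta^tc(s_t,a_t).
\]
For a nonempty closed set $B\subset\sA$, let $J_B^*(z)$ and $v_B^T(z)$ be the infima of these costs over policies with values in $B$. The subscript is dropped when $B=\sA$. Conditioning on $\omega$ shows that deterministic policies give the same infima. The function $J_B^*$ is the value function of the belief-MDP with action set $B$ \cite{Rhe74,Yus76}. For finite $B$ it is attained by a deterministic stationary policy of the belief-MDP, that is, by a quantizer policy in the terminology of \cite{SYL16}.

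We extend $v_B^T$ to finite nonnegative measures by positive homogeneity. With $C=\sup c/(1-\beta)$, for $z,z'\in\P(\sS)$ we have
\begin{equation}
0\le J_B^*(z)-v_B^T(z)\le C\beta^T,\qquad |v_B^T(z)-v_B^T(z')|\le C\|z-z'\|. \label{eq:basic}
\end{equation}

\subsection{Problem Formulation}

We consider three properties of a plant, in decreasing order of strength. In each, $\{\Lambda_n\}$ is a sequence of nonempty finite subsets of $\sA$.

\medskip
\noindent\textbf{(U)} For some $\{\Lambda_n\}$, $J^*_{\Lambda_n}\to J^*$ uniformly on compact subsets of $\P(\sS)$.

\noindent\textbf{(P)} For some $\{\Lambda_n\}$, $J^*_{\Lambda_n}(z)\to J^*(z)$ for every $z\in\P(\sS)$.

\noindent\textbf{(F)} For each fixed $z\in\P(\sS)$ there is $\{\Lambda_n\}$ with $J^*_{\Lambda_n}(z)\to J^*(z)$.
\medskip

Property \textbf{(P)} is the problem of the same name in \cite{SYL16}, except that we do not require $J^*$ to be attained. We say that $r$ \emph{guarantees} a property if every plant for $r$ has it. Our aim is to find all channels that guarantee each of the three.

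\subsection{Weak Continuity versus Domination}

Let $I$ be a nonempty finite set. A \emph{rule} is a Borel map $d=(d_i)_{i\in I}:\sY\to\P(I)$. For $\nu=(\nu_i)\in\M(\sX)^I$ define
\begin{equation}
G_r(\nu)\coloneqq\sup_d\sum_{i\in I}(\nu_ir)(d_i)=\int_\sY\max_{i\in I}\frac{d(\nu_ir)}{dm}\,dm, \label{eq:G}
\end{equation}
where $m$ is any finite measure dominating all the $\nu_ir$. A deterministic rule attains the supremum. We identify $\P(I\times\sX)$ with a subset of $\M(\sX)^I$. If $(w,x)$ has law $\nu\in\P(I\times\sX)$, then $G_r(\nu)$ is the largest probability of guessing $w$ from $y\sim r(\,\cdot\,|x)$.

We write $G=G_r$ when no confusion can arise. By \eqref{eq:G}, $G$ is sublinear and nondecreasing, and $|G(\nu)-G(\nu')|\le\sum_i\|\nu_i-\nu_i'\|$. Moreover, for $\rho\in\M(\sX)$, $\nu\in\M(\sX)^I$ and $\nu'\in\M(\sX)^{I'}$,
\begin{align}
G\bigl((\nu_i+\rho)_{i\in I}\bigr)&=G(\nu)+\rho(\sX), \label{eq:shift}\\
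G\bigl((\nu_i+\nu'_j)_{(i,j)\in I\times I'}\bigr)&=G(\nu)+G(\nu'). \label{eq:add}
\end{align}

\begin{definition}\label{def:classes}
Two channels $r,r'$ with the same input space $\sX$ are \emph{equivalent} if $G_r=G_{r'}$ on $\P(I\times\sX)$ for every finite $I$. The channel $r$ is
\begin{itemize}
\item[(a)] \emph{essentially weakly continuous} if its restriction to each nonempty compact $K\subset\sX$ is equivalent to a weakly continuous channel with input space $K$;
\item[(b)] \emph{essentially dominated} if $\mu\otimes r\ll\mu\times\mu r$ for every $\mu\in\P(\sX)$.
\end{itemize}
\end{definition}

By homogeneity and \eqref{eq:shift}, equivalent channels have the same $G$ on all of $\M(\sX)^I$. This is a Bayesian form of Blackwell equivalence. It holds, for instance, if each channel is obtained from the other by passing the output through a stochastic kernel. Neither (a) nor (b) involves the topology of $\sY$.

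\begin{example}
Let $y=g(x)+v$ in $\R^k$, with independent noise $v$. If $g$ is continuous, the channel is weakly continuous whatever the law of $v$. If $v$ has a density, the channel is essentially dominated whatever the Borel map $g$. More generally, $r$ is essentially dominated whenever all the $r(\,\cdot\,|x)$ have densities with respect to one $\sigma$-finite measure.
\end{example}

\section{Weakly Continuous Versions of a Channel}
\label{sec:real}

This section describes essential weak continuity in terms of $G$ alone.

\begin{theorem}\label{thm:real}
For any channel $r$ the following are equivalent.
\begin{itemize}
\item[(i)] $r$ is essentially weakly continuous.
\item[(ii)] $G_r$ is lower semicontinuous on $\P(I\times\sX)$ for every finite $I$.
\item[(iii)] $G_r$ is lower semicontinuous on $\P(I\times K)$ for every finite $I$ and compact $K\subset\sX$.
\end{itemize}
\end{theorem}

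Two lemmas prepare the implication from (iii) to (i). Fix a nonempty compact $K$. For $q\in C(K)^I$ and $\nu\in\M(K)^I$ put $\|q\|=\sup_x\sum_i|q_i(x)|$ and $\langle\nu,q\rangle=\sum_i\nu_i(q_i)$. Define the closed convex set
\[
\C_I\coloneqq\bigl\{q\in C(K)^I:\ \langle\nu,q\rangle\le G(\nu)\text{ for all }\nu\in\M(K)^I\bigr\}.
\]
Let $q\in\C_I$. Taking all $\nu_i$ equal to $\delta_x$, and then to $-\delta_x$, gives $\sum_iq_i(x)=1$. Taking one $\nu_i$ equal to $-\delta_x$ and the others zero gives $q_i(x)\ge0$. So $\C_I$ consists of the continuous channels from $K$ to $I$ that are no more informative than $r$. By \eqref{eq:add} with one argument zero, the two marginals of an element of $\C_{I\times I'}$ lie in $\C_I$ and $\C_{I'}$. Taking a marginal does not increase the norm.

\begin{lemma}\label{lem:dual}
Under (iii), $G(\nu)=\sup_{q\in\C_I}\langle\nu,q\rangle$ for all $\nu\in\M(K)^I$.
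\end{lemma}

\begin{proof}
Let $\nu^n\to\nu$ in the weak$^*$ topology of $\M(K)^I$, the dual of $C(K)^I$. The sequence is bounded. Fix $x_0\in K$ and put $\rho^n=\delta_{x_0}+\sum_i|\nu^n_i|$. Pass to a subsequence along which $G(\nu^n)$ tends to its lower limit and $\rho^n$ converges weakly to some $\rho$. The measures $(\nu_i^n+\rho^n)_i$ are nonnegative, have total mass at least one, and converge weakly to $(\nu_i+\rho)_i$. Normalizing them and using (iii) and \eqref{eq:shift}, we obtain $G(\nu)\le\liminf_nG(\nu^n)$.

The sublevel sets of $G$ are therefore convex and weak$^*$ sequentially closed. In the dual of a separable Banach space such sets are weak$^*$ closed, by the Krein--\v{S}mulian theorem \cite[Section V.12]{Con90}. Thus $G$ is sublinear and weak$^*$ lower semicontinuous. By the Hahn--Banach theorem it is the supremum of its weak$^*$ continuous linear minorants, and these are the elements of $\C_I$.
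\end{proof}

The next lemma says that two such channels can almost be run jointly, continuously in the input, without exceeding the information in $r$.

\begin{lemma}\label{lem:join}
Assume (iii). For $q\in\C_I$, $q'\in\C_{I'}$ and $\varepsilon>0$, there is $Q\in\C_{I\times I'}$ whose marginals are within $\varepsilon$ of $q$ and $q'$ in norm.
\end{lemma}

\begin{proof}
The pairs of marginals of elements of $\C_{I\times I'}$ form a nonempty convex subset of $C(K)^I\times C(K)^{I'}$. If $(q,q')$ were outside its closure, separation would give $\nu\in\M(K)^I$ and $\nu'\in\M(K)^{I'}$ with
\[
\langle\nu,q\rangle+\langle\nu',q'\rangle>\sup_{Q\in\C_{I\times I'}}\sum_{i,j}(\nu_i+\nu'_j)(Q_{ij})=G(\nu)+G(\nu').
\]
The equality follows from Lemma~\ref{lem:dual} and \eqref{eq:add}. This contradicts $q\in\C_I$ and $q'\in\C_{I'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
(iii)$\Rightarrow$(i). Choose a countable dense subset of $\C_{\{1,\dots,l\}}$ for each $l\ge1$. List all their elements in one sequence $q^k\in\C_{I_k}$, $k\ge1$, in which each appears infinitely often. Put $H_k=I_1\times\dots\times I_k$ and $Q^1=q^1$. For $k\ge2$, use Lemma~\ref{lem:join} to choose $Q^k\in\C_{H_k}$ whose marginals on $H_{k-1}$ and $I_k$ are within $2^{-k}$ of $Q^{k-1}$ and $q^k$.

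For fixed $k$, the marginals of $Q^l$ on $H_k$, $l\ge k$, form a Cauchy sequence in $\C_{H_k}$. Its limit $R^k\in\C_{H_k}$ satisfies $\|R^k-Q^k\|\le2^{-k}$. For each $x\in K$ the laws $R^k(x)$ are consistent, so they define a probability measure $r'(\,\cdot\,|x)$ on the compact metrizable space $\sY'=\prod_kI_k$. Cylinder probabilities are continuous in $x$, and functions of finitely many coordinates are dense in $C(\sY')$. Hence $r'$ is weakly continuous.

Let $\nu\in\M(K)^I$ with $I=\{1,\dots,l\}$. By martingale convergence, the supremum defining $G_{r'}(\nu)$ may be restricted to rules that depend on finitely many coordinates. For such a rule $d:H_k\to\P(I)$, put $\sigma_b=\sum_id_i(b)\nu_i$ for $b\in H_k$. Then
\[
\sum_i(\nu_ir')(d_i)=\langle\sigma,R^k\rangle\le G_r(\sigma)\le G_r(\nu).
\]
The last step follows from \eqref{eq:G}, since each $\sigma_b$ is a convex combination of the $\nu_i$. Thus $G_{r'}\le G_r$.

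Conversely, let $q$ belong to the chosen dense subset of $\C_I$, and let $q^k=q$. The marginal of $R^k$ on $I_k$ is within $2^{1-k}$ of $q$. The rule that reports the $k$th coordinate gives
\[
G_{r'}(\nu)\ge\langle\nu,q\rangle-2^{1-k}\sum_i\|\nu_i\|.
\]
Since $k$ can be taken arbitrarily large, Lemma~\ref{lem:dual} gives $G_{r'}\ge G_r$.

(i)$\Rightarrow$(ii). Let $K$ be compact and let $r'$ be a weakly continuous channel equivalent to $r$ on $K$. For any finite measure $m$ on its output space, every rule is an $L^1(m)$ limit of continuous rules: approximate the components by continuous functions and project onto the simplex. For a continuous rule $d$, the map $\nu\mapsto\sum_i(\nu_ir')(d_i)$ is weakly continuous. So $G_r=G_{r'}$ is weakly lower semicontinuous on $\M(K)^I$.

Now let $\nu^n\to\nu$ in $\P(I\times\sX)$ and $\varepsilon>0$. Probability measures on a Borel space are tight, and a sequence of tight laws with a tight weak limit is uniformly tight \cite[Theorem 11.5.3]{Dud02}. Choose a compact $K$ with $\nu^n(I\times K)\ge1-\varepsilon$ for all $n$, and let $\sigma^n$ be the restriction of $\nu^n$ to $I\times K$. Pass to a subsequence along which $G(\nu^n)$ tends to its lower limit and $\sigma^n$ converges weakly to some $\sigma$. Then $\sigma\le\nu$ and $\sigma$ has mass at least $1-\varepsilon$. Therefore
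\[
G(\nu)\le G(\sigma)+\varepsilon\le\liminf_nG(\sigma^n)+\varepsilon\le\liminf_nG(\nu^n)+\varepsilon.
\]

The implication (ii)$\Rightarrow$(iii) is immediate.
\end{proof}

\section{Near Optimality of Quantized Policies for All Initial Distributions}
\label{sec:P}

We now settle problem \textbf{(P)}. A finite set $\Lambda\subset\sA$ is a $1/n$-net if every action is within $1/n$ of it.

\begin{theorem}\label{thm:P}
A channel $r$ guarantees \textbf{(P)} if and only if it is essentially weakly continuous. More precisely:
\begin{itemize}
\item[(i)] If it is, then $J^*_{\Lambda_n}(z)\to J^*(z)$ for every plant, every sequence of $1/n$-nets $\Lambda_n$, and every $z\in\P(\sS)$.
\item[(ii)] If it is not, then for every $\beta\in(0,1)$ there are $\gamma>0$ and a plant with compact $\sS$ and $\sA=[0,1]$ such that the following holds. For every sequence of finite sets $\Lambda_n$ there is $s\in\sS$ with $J^*_{\Lambda_n}(\delta_s)\ge J^*(\delta_s)+\gamma$ for all $n$.
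\end{itemize}
\end{theorem}

Fix a plant. Write $c(z,a)=\int c(s,a)z(ds)$ and $zp_a=\int p(\,\cdot\,|s,a)z(ds)$. For $\mu\in\P(\sS)$ and a rule $d$, define the measures
\[
\mu[d]_i(ds)\coloneqq\Bigl(\int_\sY d_i(y)\,r(dy|h(s))\Bigr)\mu(ds),\qquad i\in I.
\]
They give the joint law of a state with law $\mu$ and a label drawn from its observation by $d$. A controller may use $a\in B$, draw a label $i$ from $d(y_1)$, and continue with a policy that is nearly optimal for $(zp_a)[d]_i$. Hence
\begin{equation}
v_B^{T+1}(z)\le c(z,a)+\beta\sum_iv_B^T\bigl((zp_a)[d]_i\bigr),\qquad a\in B. \label{eq:concat}
\end{equation}
We also fix bounded continuous functions $\phi_1=1,\phi_2,\phi_3,\dots$ on $\sS$ that determine weak convergence of finite nonnegative measures \cite[Section 7.4]{BeSh78}.

The proof of the theorem uses four lemmas. The first will be used again in Section~\ref{sec:F}.

\begin{lemma}\label{lem:label}
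Suppose that $v^T$ is upper semicontinuous on $\P(\sS)$, or that $r$ is essentially dominated. For $z\in\P(\sS)$ and $\varepsilon>0$ there are $a\in\sA$ and a rule $d$ such that
\[
c(z,a)+\beta\sum_iv^T\bigl((zp_a)[d]_i\bigr)\le v^{T+1}(z)+\varepsilon.
\]
\end{lemma}

\begin{proof}
Take a deterministic $\pi$ with $J^{T+1}(\pi,z)<v^{T+1}(z)+\varepsilon$. Let $a$ be its first action and $\mu=zp_a$. Let $m$ be the law of $y_1$, $z_y$ the conditional law of $s_1$ given $y_1=y$, and $\pi^y$ the continuation of $\pi$ after $y$. Then
\begin{equation}
J^{T+1}(\pi,z)=c(z,a)+\beta\int J^T(\pi^y,z_y)\,m(dy). \label{eq:cond}
\end{equation}
Let $\F_k$ be increasing finite $\sigma$-algebras that generate $\B(\sY)$, and let $z_y^k$ be the conditional law of $s_1$ given that $y_1$ lies in the atom of $\F_k$ containing $y$. We claim that, along a subsequence,
\begin{equation}
\limsup_kv^T(z^k_y)\le v^T(z_y)\quad\text{for $m$-almost every }y. \label{eq:usc}
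\end{equation}

Martingale convergence, applied to each $z_y(\phi_l)$, gives $z_y^k\to z_y$ weakly almost everywhere. This proves \eqref{eq:usc} in the first case.

In the second case the law of $(h(s_1),y_1)$ has a density $\tilde g$ with respect to the product of its marginals. So the law of $(s_1,y_1)$ has density $g(s,y)=\tilde g(h(s),y)$ with respect to $\mu\times m$. Then $z_y=g(\,\cdot\,,y)\mu$ and $z^k_y=g_k(\,\cdot\,,y)\mu$, where $g_k$ is the conditional expectation of $g$ given $\B(\sS)\otimes\F_k$ under $\mu\times m$. Since $g_k\to g$ in $L^1$, a subsequence satisfies $\|z_y^k-z_y\|\to0$ almost everywhere. Now \eqref{eq:usc} follows from \eqref{eq:basic}.

As $v^T$ is bounded and $v^T(z_y)\le J^T(\pi^y,z_y)$, Fatou's lemma gives
\[
\limsup_k\int v^T(z_y^k)\,m(dy)\le\int J^T(\pi^y,z_y)\,m(dy).
\]
The integral on the left equals $\sum_iv^T(\mu[d]_i)$ for the rule $d$ that reports the atom of $\F_k$. Take $k$ large and use \eqref{eq:cond}.
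\end{proof}

\begin{lemma}\label{lem:transfer}
Let $r$ be essentially weakly continuous, let $\mu_n\to\mu$ in $\P(\sS)$, and let $d$ be a rule with label set $I$. Then there are rules $d^n$ with the same label set such that $\mu_n[d^n]_i\to\mu[d]_i$ weakly for each $i$.
\end{lemma}

\begin{proof}
Fix $k$. Let $b\in\R^{I\times k}$ be the array $(\mu[d]_i(\phi_l))_{i\in I,\,l\le k}$, and let $D_n$ be the set of arrays $(\mu_n[d']_i(\phi_l))_{i\in I,\,l\le k}$ as $d'$ ranges over all rules. The sets $D_n$ are convex and uniformly bounded. By a diagonal argument it suffices to prove $\operatorname{dist}(b,D_n)\to0$ for each $k$.

Otherwise there are $\varepsilon>0$ and unit vectors $t^n$ such that $t^n\cdot b\ge\sup_{b'\in D_n}t^n\cdot b'+2\varepsilon$ along a subsequence. Along a further subsequence $t^n\to t$ and
\begin{equation}
t\cdot b\ge\sup_{b'\in D_n}t\cdot b'+\varepsilon. \label{eq:sep}
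\end{equation}
Put $g_i=\kappa+\sum_lt_{il}\phi_l$, with the constant $\kappa$ so large that all $g_i\ge1$. Let $\nu_i^n$ and $\nu_i$ be the images of $g_i\mu_n$ and $g_i\mu$ under $h$. Since $h$ is continuous, $\nu^n\to\nu$ weakly. The supremum in \eqref{eq:sep} equals $G(\nu^n)-\kappa$, and $t\cdot b\le G(\nu)-\kappa$. After normalization of the masses, \eqref{eq:sep} contradicts Theorem~\ref{thm:real}(ii).
\end{proof}

\begin{lemma}\label{lem:horizon}
Let $r$ be essentially weakly continuous. Let $B_n\subset\sA$ be closed sets with $\operatorname{dist}(a,B_n)\to0$ for every $a\in\sA$, and let $z_n\to z$ in $\P(\sS)$. Then $\limsup_nv^T_{B_n}(z_n)\le v^T(z)$ for every $T\ge0$.
\end{lemma}

\begin{proof}
The case $T=0$ is trivial. Assume the statement for $T$ and all such sequences. Taking $B_n=\sA$ shows that $v^T$ is upper semicontinuous. The statement also extends to weakly convergent finite nonnegative measures: normalize if the limit is nonzero, and use the bound $v_B^T(z)\le C\|z\|$ if it is zero.

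Given $\varepsilon>0$, take $a$ and $d$ from Lemma~\ref{lem:label}, and choose $a_n\in B_n$ with $a_n\to a$. Since $z_n\times\delta_{a_n}\to z\times\delta_a$, we have $c(z_n,a_n)\to c(z,a)$ and $\mu_n\coloneqq z_np_{a_n}\to\mu\coloneqq zp_a$. With $d^n$ from Lemma~\ref{lem:transfer}, inequality \eqref{eq:concat} and the induction hypothesis give
\begin{align*}
\limsup_nv_{B_n}^{T+1}(z_n)&\le c(z,a)+\beta\sum_i\limsup_nv^T_{B_n}(\mu_n[d^n]_i)\\
&\le c(z,a)+\beta\sum_iv^T(\mu[d]_i)\le v^{T+1}(z)+\varepsilon.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:path}
If $r$ is not essentially weakly continuous, there are a finite set $I$, a compact $K\subset\sX$, a number $\Delta>0$, and a continuous path $[0,1]\ni u\mapsto\nu^u\in\P(I\times K)$ such that
\begin{equation}
G(\nu^u)\le G(\nu^0)-\Delta\quad\text{for all }u>0. \label{eq:drop}
\end{equation}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:real} there are $I$, $K$, $\Delta>0$ and $\sigma^n\to\sigma$ in $\P(I\times K)$ with $G(\sigma^n)\le G(\sigma)-\Delta$ for all $n$. Put $\nu^0=\sigma$ and $\nu^{1/n}=\sigma^n$, and interpolate affinely. Convexity of $G$ gives \eqref{eq:drop}.
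\end{proof}

Along with this path we fix continuous functions $\psi_i:[0,1]\to[0,1]$, $i\in I$, such that $\sum_i\psi_i=1$ and each $\psi_i$ equals one somewhere. For Borel $f:\sY\to[0,1]$ the map $(\psi_i\circ f)_i$ is a rule, and every deterministic rule has this form. Therefore, if $(w,x)\sim\nu^u$ and $y\sim r(\,\cdot\,|x)$, then
\begin{equation}
\max_f\cE\,\psi_w(f(y))=G(\nu^u). \label{eq:guess}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:P}]
(i) Lemma~\ref{lem:horizon} and \eqref{eq:basic} give $\limsup_nJ^*_{\Lambda_n}(z)\le J^*(z)+C\beta^T$ for every $T$. Also $J^*_{\Lambda_n}\ge J^*$.

(ii) Let $\sS$ be the topological disjoint union of $[0,1]$, $I\times K$ and a point $\dagger$. From $\theta\in[0,1]$, action $a$ leads to a state $(w,x)\in I\times K$ with law $\nu^{|a-\theta|}$. All other states lead to $\dagger$. On $I\times K$ put $h(w,x)=x$ and $c((w,x),a)=1-\psi_w(a)$. Elsewhere let $h$ be constant and $c=0$. This is a plant.

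Start from $\theta$. Taking $a_0=\theta$ and using \eqref{eq:guess} gives $J^*(\delta_\theta)\le\beta(1-G(\nu^0))$. If $\theta\notin\Lambda$, then \eqref{eq:drop} and \eqref{eq:guess} give $J^*_\Lambda(\delta_\theta)\ge\beta(1-G(\nu^0)+\Delta)$. Take $\gamma=\beta\Delta$ and choose $\theta$ outside the countable set $\bigcup_n\Lambda_n$.
\end{proof}

\section{Near Optimality of Quantized Policies for a Fixed Initial Distribution}
\label{sec:F}

A designer who knows the initial state can repair the last example by adding one action. The next theorem identifies the channels for which choosing the action set for the initial distribution always suffices.

\begin{theorem}\label{thm:F}
A channel $r$ guarantees \textbf{(F)} if and only if it is essentially weakly continuous or essentially dominated. If it is neither, then for every $\beta\in(0,1)$ there are a plant with compact $\sS$ and $\sA=[0,1]$, and a state $o\in\sS$, such that
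\[
\inf_{\Lambda\ \mathrm{finite}}J^*_\Lambda(\delta_o)>J^*(\delta_o).
\]
\end{theorem}

The idea of the converse is as follows. Failure of domination lets the controller hit, with positive probability, a random target that any fixed action misses almost surely. Failure of essential weak continuity makes an exact hit worth a fixed amount more than any near miss. The first half is the following lemma. For $D\subset\sX\times[0,1]$ write $D^a=\{x:(x,a)\in D\}$.

\begin{lemma}\label{lem:target}
Let $\sY=[0,1]$, and suppose that $r$ is not essentially dominated. Then there are a compact $K_0\subset\sX$, a law $\mu\in\P(K_0)$, and a compact $D\subset K_0\times[0,1]$ such that $(\mu\otimes r)(D)>0$ and $\mu(D^a)=0$ for every $a\in[0,1]$.
\end{lemma}

\begin{proof}
There are $\mu_0\in\P(\sX)$ and a Borel set $E$ with $(\mu_0\times\mu_0r)(E)=0<(\mu_0\otimes r)(E)$. By Fubini's theorem the Borel set $N=\{y:\mu_0(E^y)>0\}$ is $\mu_0r$-null. Hence $E\setminus(\sX\times N)$ has positive $\mu_0\otimes r$ measure, and all its sections are $\mu_0$-null. By inner regularity it contains a compact set $D$ of positive measure. Let $K_0$ be the projection of $D$ on $\sX$, and let $\mu$ be $\mu_0$ conditioned on $K_0$.
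\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:F}]
\emph{Sufficiency.} The essentially weakly continuous case follows from Theorem~\ref{thm:P}. Let $r$ be essentially dominated. We show by induction that $\inf_\Lambda v^T_\Lambda=v^T$, where $\Lambda$ ranges over finite sets. This is clear for $T=0$. Assume it for $T$, and take $a$ and $d$ from Lemma~\ref{lem:label}. For each label $i\in I$ choose a finite set $\Lambda^i$ with
\[
v^T_{\Lambda^i}\bigl((zp_a)[d]_i\bigr)\le v^T\bigl((zp_a)[d]_i\bigr)+\varepsilon/|I|.
\]
For $\Lambda=\{a\}\cup\bigcup_i\Lambda^i$, inequality \eqref{eq:concat} gives $v_\Lambda^{T+1}(z)\le v^{T+1}(z)+2\varepsilon$. This completes the induction, and \textbf{(F)} follows from \eqref{eq:basic}.

\emph{Necessity.} Every Borel space is Borel isomorphic to a Borel subset of $[0,1]$, so we may assume $\sY=[0,1]$. Take $K_0,\mu,D$ from Lemma~\ref{lem:target} and $I,K,\Delta,\nu^u$ from Lemma~\ref{lem:path}. For a number $\eta\in(0,1)$ to be chosen later, put
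\[
U(x,a)=\min\bigl\{1,\operatorname{dist}((x,a),D)\bigr\},\qquad \chi_\eta(u)=(1-u/\eta)^+.
\]
Let $\sS$ be the disjoint union of $\{o\}$, $K_0$, $I\times K\times[0,1]$ and $\{\dagger\}$, with the following transitions.
\begin{itemize}
\item From $o$ the state moves to $x\in K_0$ with law $\mu$.
\item From $x\in K_0$, action $a$ leads to $(w,x',u)$, where $u=U(x,a)$ and $(w,x')\sim\nu^u$.
\item All other states lead to $\dagger$.
\end{itemize}
Put $h(x)=x$ on $K_0$ and $h(w,x',u)=x'$, and define $h$ arbitrarily at $o$ and $\dagger$. Put $c((w,x',u),a)=1-\chi_\eta(u)\psi_w(a)$, and $c=0$ elsewhere. This is a plant, and
\begin{equation}
J(\pi,\delta_o)=\beta^2\bigl(1-\cE[\chi_\eta(u)\psi_w(a_2)]\bigr),\qquad u=U(s_1,a_1). \label{eq:reward}
\end{equation}

Let $m=\mu r$, let $z_y\in\P(K_0)$ be the conditional law of $s_1$ given $y_1=y$, and define
\[
\alpha_\eta=\int\max_{a\in[0,1]}\int\chi_\eta(U(x,a))\,z_y(dx)\,m(dy),\qquad
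\alpha_0=\int\max_{a\in[0,1]}z_y(D^a)\,m(dy).
\]
As $\eta\downarrow0$, the continuous functions $(z,a)\mapsto\int\chi_\eta(U(x,a))z(dx)$ decrease to $z(D^a)$. The limit is therefore upper semicontinuous and has a Borel maximizer $a^*(z)$ \cite[Proposition 7.33]{BeSh78}. By compactness of $[0,1]$, the maxima over $a$ decrease to the maximum of the limit. Hence
\[
\alpha_\eta\downarrow\alpha_0\ge\int z_y(D^y)\,m(dy)=(\mu\otimes r)(D)>0.
\]
We can thus fix $\eta$ such that
\begin{equation}
\alpha_\eta\bigl(G(\nu^0)-\Delta\bigr)<\alpha_0\,G(\nu^0). \label{eq:eta}
\end{equation}

An unrestricted controller can take $a_1=a^*(z_{y_1})$, so that $u=0$ with probability $\alpha_0$. It can then take $a_2=f(y_2)$, where $f$ attains \eqref{eq:guess} for $u=0$. The expectation in \eqref{eq:reward} is then at least $\alpha_0G(\nu^0)$.

Now consider a deterministic policy with values in a finite set $\Lambda$. The event $u=0$ requires $s_1\in\bigcup_{a\in\Lambda}D^a$, so it has probability zero. Given $(s_1,y_1)$, the number $u$ is fixed, $(w,x')$ has law $\nu^u$, and $a_2$ is a function of $y_2$. By \eqref{eq:drop} and \eqref{eq:guess},
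\[
\cE[\chi_\eta(u)\psi_w(a_2)]\le\cE[\chi_\eta(u)]\bigl(G(\nu^0)-\Delta\bigr)\le\alpha_\eta\bigl(G(\nu^0)-\Delta\bigr),
\]
where the second inequality holds because $a_1$ is a function of $y_1$. This bound does not depend on $\Lambda$, so \eqref{eq:reward} and \eqref{eq:eta} give the required gap.
\end{proof}

\section{Uniform Convergence and Rates}
\label{sec:U}

Continuity in total variation is not needed for \textbf{(P)}. This section shows that it is exactly the condition for \textbf{(U)}. We call a plant \emph{$1$-Lipschitz} if $h$, $c$ and $p$ are $1$-Lipschitz, where $\sS\times\sA$ carries the sum metric and $\P(\sS)$ the Wasserstein metric $W_1$. Let $\Gamma_n=\{(2i-1)/(2n):1\le i\le n\}^2$ be the uniform midpoint grid, which is a $1/n$-net of the Euclidean square $[0,1]^2$.

\begin{theorem}\label{thm:U}
A channel $r$ guarantees \textbf{(U)} if and only if it is continuous in total variation. If it is not, then for every $\beta\in(0,1)$ and every sequence $\gamma_n\downarrow0$ there is a $1$-Lipschitz plant with compact $\sS$ and $\sA=[0,1]^2$ such that
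\begin{itemize}
\item[(a)] $\inf_{\Lambda\ \mathrm{finite}}\ \sup_{s\in\sS}\bigl(J^*_\Lambda(\delta_s)-J^*(\delta_s)\bigr)>0$;
\item[(b)] for one state $o$ and all large $n$, $J^*_{\Gamma_n}(\delta_o)-J^*(\delta_o)\ge\gamma_n$.
\end{itemize}
\end{theorem}

\begin{proof}
If $r$ is continuous in total variation, so is $r(\,\cdot\,|h(s))$. The belief-MDP then has a weakly continuous kernel and a bounded continuous cost \cite{FKZ16}, \cite[Section 5]{SYL16}. For such an MDP, \cite[Theorem 3.2]{SYL16} states that the values for $1/n$-nets converge to $J^*$ uniformly on compact sets.

Otherwise there are $x_k\to x$ and $\Delta>0$ with $\Delta_k\coloneqq\frac14\|r(\,\cdot\,|x_k)-r(\,\cdot\,|x)\|\ge\Delta$ for all $k$. Choose $n_1<n_2<\cdots$ with $\gamma_{n_k}\le\Delta\beta^k$. After passing to a subsequence of $\{x_k\}$, we may assume
\[
0<\varepsilon_k\coloneqq\operatorname{dist}(x_k,x)\le\min\bigl\{2^{-k-2},\,1/(2n_{k+1})\bigr\}.
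\]
The state is $s=(\theta,\tau,w,\xi)$ in the compact space
\[
\sS=[0,1]\times\{0,2^{-1},2^{-2},\dots\}\times\{0,1\}\times\{x,x_1,x_2,\dots\},
\]
with the sum metric. For an action $a=(a',a'')$ put $h(s)=\xi$ and $c(s,a)=|w-a''|$. The next state is $(\theta/2,\tau/2,w^+,\xi^+)$, where $w^+$ is a new fair bit. If $\tau=2^{-k}$ and $w^+=1$, then $\xi^+=x_k$ with probability
\[
\lambda=\bigl(1-|a'-\theta|/\varepsilon_k\bigr)^+.
\]
In all remaining cases $\xi^+=x$.

Changing $a'$ by $e$ moves mass at most $e/(2\varepsilon_k)$ over a distance $\varepsilon_k$, so it changes $p$ by at most $e/2$ in $W_1$. Changing $\theta$ by $e$ changes $p$ by at most $e/2+e/2$. Replacing $\tau=2^{-k}$ by a smaller $\tau'$ changes $p$ by at most $(\tau-\tau')/2+2^{-k-2}\le\tau-\tau'$. So the plant is $1$-Lipschitz.

Start from a known state with $\tau=2^{-k}$. The coordinates $\theta_t$ and $\tau_t$ are then deterministic. At time $t\ge1$, given the earlier observations and actions, $w_t$ is a fair bit. The observation $y_t$ has law $r(\,\cdot\,|x)$ if $w_t=0$, and law $(1-\lambda_t)r(\,\cdot\,|x)+\lambda_tr(\,\cdot\,|x_{k+t-1})$ if $w_t=1$. Here $\lambda_t$ is the value of $\lambda$ in the transition into time $t$. The least conditional expected cost at time $t$ is therefore
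\[
\tfrac12-\lambda_t\Delta_{k+t-1}.
\]
An unrestricted controller pays nothing at time zero. By taking $a'_t=\theta_t$ and guessing optimally, it attains this cost with $\lambda_t=1$ at every later time. Consequently, if an action set $\Lambda$ forces $\lambda_t=0$ at some time $t$, then it loses at least $\beta^t\Delta$.

For (a), choose $\theta$ different from all first coordinates of points of $\Lambda$, and then $k$ so large that $\varepsilon_k$ is below the distance from $\theta$ to those coordinates. This forces $\lambda_1=0$, and the loss is at least $\beta\Delta$. Since $\P(\sS)$ is compact, \textbf{(U)} fails.

For (b), let $o=(0,\frac12,0,x)$ and $n_k\le n<n_{k+1}$. Every action of $\Gamma_n$ has $a'\ge1/(2n)\ge\varepsilon_k$. This forces $\lambda_k=0$, and the loss is at least $\beta^k\Delta\ge\gamma_{n_k}\ge\gamma_n$.
\end{proof}

In particular, for a weakly continuous channel that is not continuous in total variation, the loss of the grids $\Gamma_n$ tends to zero by Theorem~\ref{thm:P}, but it can do so as slowly as one likes.

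\section{Application to Noiseless, Finite and Erasure Sensors}
\label{sec:app}

For three common families of channels the conditions of Definition~\ref{def:classes} take an elementary form.

\begin{theorem}\label{thm:app}
\begin{itemize}
\item[ ]
\item[(i)] Let $r(\,\cdot\,|x)=\delta_{g(x)}$ with $g:\sX\to\sY$ Borel, and let $E_g=\{(x,x'):g(x)=g(x')\}$. Then $r$ guarantees \textbf{(P)} if and only if $E_g$ is closed in $\sX\times\sX$. It guarantees \textbf{(F)} if and only if $E_g$ is closed or $g(\sX)$ is countable.
\item[(ii)] If $\sY$ is finite, then $r$ guarantees \textbf{(F)}. It guarantees \textbf{(P)} if and only if it is continuous in total variation.
\item[(iii)] Let $\sX=[0,1]$ and $r(\,\cdot\,|x)=b(x)\delta_x+(1-b(x))\delta_*$, where $b:\sX\to[0,1]$ is Borel and $*$ is an erasure symbol. Then $r$ guarantees \textbf{(P)} if and only if $b$ is lower semicontinuous.
\end{itemize}
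\end{theorem}

\begin{proof}
We apply Theorems~\ref{thm:P} and \ref{thm:F}. Write $G(x,x')=G(\frac12\delta_x,\frac12\delta_{x'})$. By Theorem~\ref{thm:real}, this function is lower semicontinuous if $r$ is essentially weakly continuous.

(i) Here $G(x,x')$ equals $\frac12$ on $E_g$ and $1$ elsewhere, so essential weak continuity forces $E_g$ to be closed. Conversely, let $E_g$ be closed and $K$ compact. The quotient of $K$ by $E_g$ is compact and metrizable, and the quotient map is continuous. By the Lusin separation theorem \cite[Theorem 14.7]{Kec95}, this map and $g|_K$ generate the same $\sigma$-algebra, namely the Borel subsets of $K$ that are unions of classes. The corresponding channels are therefore equivalent.

If $g(\sX)$ is countable, counting measure dominates $r$. Otherwise the analytic set $g(\sX)$ contains a Cantor set, and measurable selection gives $\mu\in\P(\sX)$ whose image under $g$ is nonatomic \cite[Theorems 29.1 and 18.1]{Kec95}. The graph of $g$ then has measure one under $\mu\otimes r$ and measure zero under $\mu\times\mu r$.

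(ii) Counting measure dominates $r$. Suppose that $r$ is equivalent on a compact $K$ to a weakly continuous $r'$. Then $\|\sigma r'\|=G(\sigma,-\sigma)=\|\sigma r\|$ for $\sigma\in\M(K)$. The space $\{\sigma r':\sigma\in\M(K)\}$ is thus finite dimensional, so weak and norm convergence agree on it. Taking $\sigma=\delta_{x_n}-\delta_x$ with $x_n\to x$ shows that $r$ is continuous in total variation on every compact set, hence on $\sX$. The converse follows from Theorem~\ref{thm:U}.

(iii) For $x\ne x'$ we have $G(x,x')=\frac12(1+\max\{b(x),b(x')\})$. If $x_n\to x$ and $b(x_n)\le b(x)-\varepsilon$ for all $n$, then $G(x_n,x_1)\le G(x,x_1)-\varepsilon/2$ for large $n$. So lower semicontinuity of $b$ is necessary.

Conversely, a lower semicontinuous $b$ is a sum $\sum_kb_k$ of nonnegative continuous functions. Let $\sY'$ be the one-point compactification of $\mathbb N\times\sX$, with $*$ as the point at infinity, and put
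\[
r'(\,\cdot\,|x)=\sum_kb_k(x)\delta_{(k,x)}+(1-b(x))\delta_*.
\]
For $f\in C(\sY')$, the integral of $f$ is $f(*)+\sum_kb_k(x)(f(k,x)-f(*))$, and the series converges uniformly. Thus $r'$ is weakly continuous. Discarding $k$ turns $r'$ into $r$. Drawing $k$ with probability $b_k(y)/b(y)$ after an unerased output $y$ turns $r$ into $r'$. So the two channels are equivalent.
\end{proof}

\begin{example}
On $\sX=\R$, the sensor $g(x)=x$ guarantees \textbf{(P)} but not \textbf{(U)}, and the comparator $g(x)=1_{\{x\ge0\}}$ guarantees \textbf{(F)} but not \textbf{(P)}. Used side by side on $\R^2$, as $g(x_1,x_2)=(x_1,1_{\{x_2\ge0\}})$, they do not even guarantee \textbf{(F)}. The discontinuous dead-zone sensor $g(x)=x1_{\{|x|>1\}}$ guarantees \textbf{(P)}, whereas $g(x)=x1_{\{|x|\ge1\}}$ does not guarantee \textbf{(F)}.
\end{example}

\begin{example}
In Theorem~\ref{thm:app}(iii) take $b(0)=\frac12$ and $b=1$ elsewhere. This channel guarantees \textbf{(P)}. No metric on its output space makes it weakly continuous, because a weak limit of point masses is a point mass. Equivalence in Definition~\ref{def:classes} therefore cannot be replaced by a change of topology on $\sY$.
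\end{example}

\section{Discussion}
\label{sec:disc}

Over the class of weakly continuous plants with bounded continuous cost and compact action space, the assumption made on the channel in \cite{SYL16} is the weakest one that gives locally uniform convergence of the discounted values. For the pointwise statement of \cite[Theorem 5.2]{SYL16} it can be lowered to essential weak continuity and no further. Choosing the action set for the initial distribution adds the essentially dominated channels and no others.

The converses are worst-case statements over plants, and they use state coordinates that the sensor does not read. A particular plant may behave well with any channel, as happens when its transitions are continuous in total variation \cite{KSY19}. We have not characterized the channels for the smaller class of plants in which $h$ is the identity. Unbounded costs and the average cost criterion are also not treated here.

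\end{document}
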